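# Certified Sparse Attention Without a Scan: Optimal Search Trees under a Logarithmic Norm Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling keys in proportion to their attention weights gives a certified attention output from a number of values that does not depend on the context length $n$. Li (2026) finds this sample by scanning every key and leaves a certified sublinear index open. We construct one for arbitrary keys, provided the query norm times the key radius is at most $\beta\ln n$ for a constant $\beta$. In dimension $n^{o(1)}$, and up to arbitrarily small losses in the exponents, an index with $n^{\rho_s}$ words per token reaches error $\varepsilon$ on the value scale in expected time $n^{\rho^\ast}\varepsilon^{-2}$, where

$$\rho^\ast(\beta,\rho_s)=\Big(\max_{0\le\gamma\le\min(1,1/\beta)}\big[\sqrt{\beta\gamma(1-\gamma^2)}-\gamma\sqrt{\rho_s}\,\big]\Big)^2<1. \tag{1}$$

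For an almost linear index and $\beta\ge\sqrt3$, the exponent is $1-1/\beta^2$. The index supports appends. With high probability it returns a fresh, exactly distributed sample for every query, so the guarantee holds in closed-loop generation. We also prove that, over caches of at most $n$ tokens, (1) is the optimal exponent among search trees whose regions have VC dimension $n^{o(1)}$ and which learn values only by reading them. These trees may depend arbitrarily on the keys. The construction applies Gaussian filters and recenters every bucket at its mean.

## 1 Introduction

A decoding step of dense attention reads the whole KV cache, although a small weighted sample of the cache determines the output to good accuracy. Li (2026) adds an independent $\mathrm{Exp}(1)$ variable to each score and keeps the keys above a threshold. This yields an estimate with a finite-sample error certificate. At a suitable threshold the estimate uses $O(\varepsilon^{-2}\log(1/\delta))$ values, which is optimal.

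The cost of finding the sample remains linear. Li's method scans a 4-bit copy of all keys at every step, and this scan accounts for most of the bytes it moves at 128K tokens. An approximate search index would avoid the scan, but the keys it misses would invalidate the certificate. Storing the perturbations in an index raises a second problem, because later queries and keys then depend on them.

We ask how much work it takes to find the sample. Some restriction is necessary. Under the strong exponential time hypothesis (SETH), no fixed sublinear exponent is possible for all norm bounds of order $\log n$ with polynomial preprocessing (Haverbeck et al., 2026). We therefore fix the constant in the bound, $\|q\|\,\|k_i\|\le\beta\ln n$, and determine the exponent as a function of $\beta$ and the size of the index. Nothing is assumed about the distribution of the keys or the sparsity of attention.

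We prove three results (Section 5).

- **Covers.** One index covers any halfspace by stored lists of keys. It rejects each key outside the halfspace at the optimal hashing rate for that key's own distance from the boundary, for all distances at once (Theorem 1).
- **Certified attention.** Subsampling these lists reproduces Li's sample exactly, with fresh randomness at every step. Under the norm bound, this gives certified attention with exponent (1) (Theorem 2).
- **Optimality.** No search tree with regions of VC dimension $n^{o(1)}$ has a smaller exponent on caches of at most $n$ tokens (Theorem 3). The hard instance is one heavy key among random ones, so in this model no arrangement of keys has a larger exponent than that simple one.

The results are asymptotic, and the lower bound concerns the tree model of Section 3. Section 6 discusses both restrictions.

## 2 Related Work

**Sampling and retrieval.** Li's sample is a threshold sample in the sense of Duffield et al. (2005). Mussmann et al. (2017) and Zharkov et al. (2026) reduce softmax sums and attention to maximum inner product search. The latter determine how many keys must be retrieved from a perfect search oracle, without charging for the search. We bound the cost of the search itself.

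**Complexity of attention.** In logarithmic dimension, attention takes almost linear time when the entries are small enough to force scores of size $o(\log n)$ (Alman and Song, 2023). The hardness result of Haverbeck et al. (2026) excludes query time $n^{1-c}$ once $\beta$ is large in terms of $c$ and the preprocessing exponent. This agrees with (1), which tends to 1 as $\beta$ grows. Huang and Chen (2026) need no logarithmic norm bound but work in fixed dimension.

**Hashing and kernel sums.** Our filters are the asymmetric spherical filters of Laarhoven (2015), Christiani (2017) and Andoni et al. (2017). The last paper also arranges them in a tree and recenters dense clusters. Its optimal trade-off separates near points from far points at a single gap, whereas attention has keys at every gap. Ahle et al. (2017) obtain costs that adapt to the distance profile of a query, using data-independent hashing.

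The closest upper bound is that of Charikar et al. (2020). They split a Gaussian kernel sum into weight classes, subsample each class, and use the density to limit the number of intermediate points. Their query time is $\mu^{-0.173-o(1)}$ at density $\mu$. For attention, $\mu$ can be $n^{-\Theta(\beta)}$, so this bound exceeds $n$ for large $\beta$. We borrow the weight classes. Our new step is an averaging argument showing that, after recentering at the mean, intermediate keys add nothing to the exponent.

**Lower bounds.** Andoni et al. (2017) use hypercontractivity, following Panigrahy et al. (2010), to prove their trade-off optimal for lists whose regions are independent of the data. They conjecture that a data-dependent version obeys the same bound (Andoni et al., 2016). Andoni and Razenshteyn (2016) treat data-dependent hash functions with short descriptions, at the balanced point of the trade-off. Pestov (2008) introduces VC dimension into lower bounds for metric trees and obtains $\Omega(n^{1/4})$. Our Lemma A.3 gives the whole trade-off for data-dependent trees of small VC dimension.

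## 3 Problem Setup

**Attention at one decoding step.** The cache holds $m\le n$ tokens with keys and values $k_i,v_i\in\mathbb R^d$. We absorb the key radius and the temperature into the query and assume throughout that

$$\|k_i\|\le1,\qquad \|q\|\le R=\beta\ln n .$$

Write $w_i=e^{\langle q,k_i\rangle}$, $D=\sum_iw_i$ and $o=\sum_iw_iv_i/D$. As in Li (2026), we measure error on the value scale $M$, where $M^2=\sum_iw_i\|v_i\|^2/D$.

**Samples and certificates.** The threshold sample $S(\tau)$ contains each token independently with probability $p_i=\min(1,w_i/\tau)$. This is the law of $\{i:\ln w_i+E_i\ge\ln\tau\}$ for independent $E_i\sim\mathrm{Exp}(1)$. A method is certified if, for every call, the probability that it returns an estimate with $\|\hat o-o\|>\varepsilon M$ is at most a prescribed value. We allow queries, keys and values to depend on all earlier outputs and on the current contents of the index.

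**Cost.** We count operations on a real RAM with unit-cost elementary functions, rounding and random draws. The notation $\tilde O$ hides a factor $d^2\,\mathrm{polylog}(n/\delta)$, where $\delta\in(0,1/2)$. Constants, including the degree of the polylogarithm, may depend on the fixed parameters $\beta,\rho_s,\rho_q,\zeta$.

**Tree algorithms.** This model is used only in Theorem 3. The algorithm has a class $\mathcal U$ of sets of queries, of VC dimension $n^{o(1)}$. The class may depend on its random coins but not on the cache.

1. From the keys, its coins and a number $\tilde D$, the algorithm builds a rooted tree, with unlimited computation. The *size* is the number of nodes.
2. Every internal node $v$ has a region $U_v\in\mathcal U$ contained in the region of its parent. The root is internal, and its region contains all queries. Every leaf is labeled by a token.
3. A query opens each internal node whose region contains it. It reads the values of the leaves whose parents it opens. Its *cost* is the total number of children of opened nodes.
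4. The output is any function of the query, all keys, the coins, $\tilde D$ and the values read.

Accuracy and low cost are required only for queries with $D/2\le\tilde D\le2D$, so an estimate of the normalizer comes free. For $d=n^{o(1)}$, the model contains all trees of depth $n^{o(1)}$ that prune by constant-degree polynomial inequalities in $q$, however their coefficients are fitted to the keys. It also contains data-independent hash tables with $n^{o(1)}$-bit addresses, viewed as tries.

## 4 Method

Fix $\rho_s,\rho_q\ge0$ and $\zeta>0$. Choose $\eta\le\min(\zeta/7,1/2)$ with $1/\eta$ an integer, and an integer $T\ge\max\{1,(\sqrt{\rho_s}+\sqrt{\rho_q})^2/(\eta\zeta)\}$. Both are constants. Put

$$\lambda=1+\eta,\qquad A=\sqrt{2\rho_s\ln n/T},\qquad B=\sqrt{2\rho_q\ln n/T}.$$

The index answers halfspace queries $(u,\theta)$ with $\|u\|\le1$. The *gap* of key $i$ is $\gamma_i=\theta-\langle u,k_i\rangle$, and the key is a *target* if $\gamma_i\le0$.

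### 4.1 Filter trees centered at the mean

For each $\alpha$ in the grid $\{0,\eta,\dots,1-\eta\}$, define a key threshold, a query threshold and a number of filters:

$$t_k=\frac{B+\alpha A}{\sqrt{1-\alpha^2}},\qquad t_q=\frac{A+\alpha B}{\sqrt{1-\alpha^2}},\qquad F_\alpha=\Big\lceil9\ln(10T)(1+t_k)(1+A)\,e^{(t_k^2+A^2)/2}\Big\rceil .$$

The root has height $T$ and holds all keys. A node of height 0 stores its keys as a list. A node of height $\ell\ge1$ with key set $P$ sets $P'=P$ and repeats the following steps until $P'$ is empty.

1. **Center.** Let $z$ be the mean of the keys in $P'$. Form the *group* $G=\{i\in P':\|k_i-z\|\le\lambda\}$, and store $z$ and the list $G$.
2. **Normalize.** Map each $i\in G$ to the unit vector $x_i=\big((k_i-z)/\lambda,\ \sqrt{1-\|k_i-z\|^2/\lambda^2},\ 0\big)$ in $\mathbb R^{d+2}$.
3. **Filter.** For each $\alpha$, draw $F_\alpha$ independent standard Gaussian vectors $g$. For each of them, build a child of height $\ell-1$ on $\{i\in G:\langle g,x_i\rangle\ge t_k\}$, unless this set is empty.
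4. **Remove** $G$ from $P'$.

Lists are stored as arrays together with their lengths.

### 4.2 Searching one tree

Let $\tilde u=(u,0,\sqrt{1-\|u\|^2})$. At height 0, the search returns a pointer to the node's list. At other nodes it computes $\bar\gamma=\theta-\langle u,z\rangle$ for each group and distinguishes three cases.

- If $\bar\gamma<0$, it returns a pointer to the list $G$.
- If $\bar\gamma>\lambda$, it skips the group.
- Otherwise it takes the largest grid value $\alpha\le\bar\gamma/\lambda$ and visits the children built for $\alpha$ whose filters satisfy $\langle g,\tilde u\rangle\ge t_q$.

A target may occur in many returned lists, and its *trace* singles out one of them. The trace starts at the root and finds the target's group, which is the first one whose center lies within $\lambda$ of the key. If the search returns that group's list, the trace ends there. Otherwise it follows the first filter for the chosen $\alpha$ that both the key and the query pass, and it fails if there is none. At height 0 it ends at the node's list.

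### 4.3 One index for all queries

We build an even number $K=O(d+\log(n/\delta))$ of independent trees. A query with $\theta>1$ has no targets, and a threshold below $-1$ is replaced by $-1$. We round the coordinates of $u$ toward zero to multiples of $\eta/\sqrt d$, obtaining $u'$, and put $\theta'=\eta\lfloor\theta/\eta\rfloor-\eta$.

We search every tree with $(u',\theta')$ and abort any search that exceeds 20 times the bound of Lemma A.2(b). Among the searches that finish, we keep the $K/2$ whose lists have the smallest total length. Their lists form the *cover*. The *designated entry* of a target is its entry at the end of its trace, in the first kept tree where that trace succeeds.

### 4.4 Fresh threshold samples

Given $q$ and $\tau$, let $u=q/R$ and $J=\lceil\ln n\rceil$. For $0\le j\le J$, the set $H_j=\{i:w_i\ge\tau e^{-j}\}$ consists of the targets of $(u,\theta_j)$, where $\theta_j=(\ln\tau-j)/R$. Let $H_{-1}=\emptyset$, and let $H_{J+1}$ contain all tokens and be covered by a single list. For $j=0,\dots,J+1$:

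1. Compute the cover of $H_j$.
2. Mark each entry of the cover independently with probability $r_j=\min(1,e^{1-j})$. Geometric jumps avoid touching the unmarked entries.
3. If a marked entry holds a token $i\in H_j\setminus H_{j-1}$ and is its designated entry, output $i$ with probability $p_i/r_j$.

Counting only a designated occurrence is the device of Karp and Luby (1983). The marks are drawn at query time, so the index stores no perturbations.

### 4.5 Estimation and appends

To locate the normalizer, we draw independent samples at $\tau_j=ne^R2^{-j}$ for $j=0,1,\dots$. We stop when $\sum_{i\in S(\tau_j)}\max(1,w_i/\tau_j)\ge L$, where $L=C\ln(n/\delta)$ for a large constant $C$, and set $\tilde D=L\tau_j$. This stage reads no values.

We then draw $O(\log(1/\delta))$ independent samples at $\tau=\varepsilon^2\tilde D/320$. Each gives the Horvitz–Thompson estimate

$$\frac{\sum_{i\in S(\tau)}\max(w_i,\tau)\,v_i}{\sum_{i\in S(\tau)}\max(w_i,\tau)},$$

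which we take to be 0 for an empty sample. Following Nemirovski and Yudin (1983), we output the estimate that is the center of the smallest ball containing more than half of the estimates.

Appends use the logarithmic method of Bentley and Saxe (1980). The cache is split into blocks whose sizes are distinct powers of two. Each append merges blocks as in a binary counter and indexes the one new block with fresh randomness. A sample of the cache is the union of independent samples of its blocks.

## 5 Theory

Proofs are in Appendix A. Define the nondecreasing function

$$h(\gamma)=\min\Big\{1,\ \frac{(\sqrt{\rho_q}+\gamma\sqrt{\rho_s})^2}{1-\gamma^2}\Big\}\quad\text{for }0\le\gamma<1,$$

with $h(\gamma)=0$ for $\gamma<0$ and $h(\gamma)=1$ for $\gamma\ge1$.

**Theorem 1 (Covers for all gaps at once).** *Fix $\rho_s,\rho_q\ge0$ and $\zeta>0$. For any $m\le n$ keys in the unit ball, the index of Section 4.3 has expected size and construction time $\tilde O(mn^{\rho_s+\zeta})$. With probability at least $1-\delta$, the following hold simultaneously for all $\|u\|\le1$ and $\theta\in\mathbb R$.*

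*(a) Pointers to the lists of the cover are computed in time $\tilde O(n^{\rho_q+\zeta})$.*

*(b) Every target has a designated entry. Given the cover, one can test in time $\tilde O(n^\zeta)$ whether an entry of a target is designated.*

*(c) The total length of the cover is at most $\tilde O(n^{\rho_q})\sum_in^{-h(\gamma_i-\zeta)}$.*

The function $h$ reaches 1 when $\sqrt{\rho_q}+\gamma\sqrt{\rho_s}=\sqrt{1-\gamma^2}$. This is the trade-off of Andoni et al. (2017) for finding a key of correlation $\gamma$ among uncorrelated keys.

The mean enters the proof as follows. A key that scores above the mean of its bucket has nonnegative correlation with the query after centering, and the filters reject it at the rate for its own gap or faster. A key below the mean is only guaranteed the rate for the gap of the mean. However, a constant fraction of the bucket scores above or near the mean, and the terms of those keys in (c) pay for all the others.

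We call the data structure *sound* when (a)–(c) hold for all of its current blocks.

**Theorem 2 (Certified attention in sublinear time).** *Fix $\beta>0$, $\rho_s\ge0$ and $\zeta>0$, and let $\rho^\ast=\rho^\ast(\beta,\rho_s)$. There is a data structure for up to $n$ adaptively chosen tokens with $\|k_i\|\le1$ whose expected size and total append time, after $m$ appends, are $\tilde O(mn^{\rho_s+\zeta})$. With probability at least $1-\delta$ it is sound at all times. Conditioned on any history that leaves it sound, the following hold for every query with $\|q\|\le\beta\ln n$.*

*(a) For any $\tau>0$, it returns a set with exactly the law of $S(\tau)$, in expected time $\tilde O\big(n^{\rho^\ast+\zeta}(1+\mathbb E|S(\tau)|)\big)$.*

*(b) For any $\varepsilon\in(0,1]$, it returns $\hat o$ with $\Pr[\|\hat o-o\|>\varepsilon M]\le\delta$, in expected time $\tilde O(n^{\rho^\ast+\zeta}\varepsilon^{-2})$. It reads $O(\varepsilon^{-2}\log(1/\delta))$ values in expectation.*

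Thus $N$ adaptive calls are all accurate with probability at least $1-(N+1)\delta$, and no call falls back to dense attention.

**Proposition 1 (The exponent).** *We have $0<\rho^\ast<1$, and $\rho^\ast\to1$ as $\beta\to\infty$ with $\rho_s$ fixed. If*

$$\beta\ge\sqrt3\quad\text{and}\quad\rho_s\le\frac{(\beta^2-3)^2}{4(\beta^2-1)}, \tag{2}$$

*then the maximum in (1) is attained at $\gamma=1/\beta$, and $\beta\sqrt{\rho^\ast}+\sqrt{\rho_s}=\sqrt{\beta^2-1}$. Two points of the trade-off are as follows.*

| Regime | $\rho^\ast$ for small $\beta$ | $\rho^\ast$ for large $\beta$ | Crossover |
|---|---|---|---|
| Almost linear index, $\rho_s=0$ | $2\beta/(3\sqrt3)$ | $1-1/\beta^2$ | $\beta=\sqrt3$ |
| Equal append and query exponents, $\rho_s=\rho^\ast$ | $(3-2\sqrt2)\beta$ | $(\beta-1)/(\beta+1)$ | $\beta=1+\sqrt2$ |

At $\beta=3$, for example, the query exponent is $8/9$ with an almost linear index, and $1/2$ with about $\sqrt n$ words per token.

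**Theorem 3 (Optimality among tree algorithms).** *Fix $\beta>0$ and $\rho_s\ge0$, and let $d=\lceil\ln^4n\rceil$. Consider tree algorithms that achieve $\Pr[\|\hat o-o\|\le M/4]\ge3/4$ for every cache of $m\le n$ tokens and every query allowed by Section 3.*

*(i) If the expected size is always at most $mn^{\rho_s+o(1)}$, then the worst-case expected cost is at least $n^{\rho^\ast-o(1)}$. Under (2), this already holds for caches of exactly $n$ tokens.*

*(ii) For every $\zeta>0$, some such algorithm has expected size $\tilde O(mn^{\rho_s+\zeta})$ and expected cost $\tilde O(n^{\rho^\ast+\zeta})$.*

Two consequences follow for tree algorithms of polynomial size. For every $\beta>0$, the cost is a positive power of $n$, even though a constant number of values suffices. If the norm bound is relaxed to $R=\omega(\log n)$, the cost is $n^{1-o(1)}$, so a scan has the optimal exponent.

## 6 Limitations and Discussion

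**Asymptotics.** The hidden factors are large, and we report no experiments. We do not claim that this index beats a 4-bit scan at current context lengths.

**The certificate.** Soundness holds with high probability and is not verified at run time. Our estimator uses a worst-case sample size. Li's stopping rule adapts to each head, but it starts from the exact maximum score, which we do not compute. Neither guarantee concerns the tokens that the model finally emits.

**Scope of the lower bound.** Theorem 3 does not cover graph indexes, stored summaries of the values, tests with polynomially many parameters, or algebraic algorithms. Its instance has dimension $\ln^4n$, and smaller exponents are possible in low dimension.

**Space per token.** Outside the range (2), the hard cache has fewer than $n$ tokens. There (1) is optimal for a given number of words per token. The exact exponent for a given total size, on caches of exactly $n$ tokens, remains open in that range.

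## 7 Conclusion

Under a logarithmic norm bound, certified sparse attention does not require a scan. Filter trees centered at the mean return fresh threshold samples for adaptive queries over a growing cache. Their trade-off between words per token and query time is the best possible for search trees of small VC dimension.

## Appendix A: Proofs

### A.1 Gaussian filters

We use two standard facts. For $t\ge0$, the Gaussian tail satisfies $e^{-t^2/2}/(3(1+t))\le\bar\Phi(t)\le e^{-t^2/2}$. For jointly Gaussian standard variables $X,Y$, the probability $\Pr[X\ge s,\,Y\ge t]$ is nondecreasing in their correlation (Slepian, 1962).

**Lemma A.1 (One layer of filters).** *Fix a grid value $\alpha$, and let $\pi(b)=\Pr[X\ge t_k,\,Y\ge t_q]$ at correlation $b$. There is $\Lambda=O(\log n)$ such that:*

*(a) $F_\alpha\le\Lambda n^\zeta$, $\ F_\alpha\bar\Phi(t_k)\le\Lambda n^{\rho_s/T}$ and $F_\alpha\bar\Phi(t_q)\le\Lambda n^{\rho_q/T}$;*

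*(b) if $b\ge\alpha$, then $F_\alpha\pi(b)\ge\ln(10T)$;*

*(c) if $0\le\gamma\le\alpha$ and $b\le\alpha-\gamma$, then $F_\alpha\pi(b)\le\Lambda n^{(\rho_q-h(\gamma))/T}$.*

*Proof.* Substituting the definitions gives

$$t_q=\alpha t_k+\sqrt{1-\alpha^2}\,A,\qquad t_k=\alpha t_q+\sqrt{1-\alpha^2}\,B, \tag{3}$$

$$t_k^2+A^2=t_q^2+B^2=\frac{A^2+B^2+2\alpha AB}{1-\alpha^2}\le\frac{(A+B)^2}{\eta}\le2\zeta\ln n .$$

Hence $F_\alpha\le\Lambda e^{(t_k^2+A^2)/2}=\Lambda e^{(t_q^2+B^2)/2}$ with $\Lambda=O(\log n)$, and (a) follows.

For (b), it suffices to take $b=\alpha$. Write $Y=\alpha X+\sqrt{1-\alpha^2}X'$ with $X'$ independent of $X$. By (3), $X\ge t_k$ and $X'\ge A$ imply $Y\ge t_q$. So $\pi(\alpha)\ge\bar\Phi(t_k)\bar\Phi(A)$, and the lower bound on the tail gives (b).

For (c), it suffices to take $b=\alpha-\gamma\in[0,\alpha]$. By (3), the numbers $x=t_k-bt_q$ and $y=t_q-bt_k$ are nonnegative. Therefore

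$$\pi(b)\le\Pr[xX+yY\ge xt_k+yt_q]\le\exp\Big(-\frac{t_q^2}2-\frac{(t_k-bt_q)^2}{2(1-b^2)}\Big).$$

Let $c=\gamma/\sqrt{(1-\alpha^2)(1-b^2)}$. Since $\alpha\ge\gamma$, we have $c\ge\gamma/\sqrt{1-\gamma^2}$. The identity $(1-\alpha b)^2=(1-\alpha^2)(1-b^2)+\gamma^2$ now gives

$$\frac{t_k-bt_q}{\sqrt{1-b^2}}=\frac{(1-\alpha b)B+\gamma A}{\sqrt{(1-\alpha^2)(1-b^2)}}=\sqrt{1+c^2}\,B+cA\ \ge\ \frac{B+\gamma A}{\sqrt{1-\gamma^2}} .$$

Half the square of the last expression is at least $h(\gamma)\ln n/T$. Multiplying the bound on $\pi(b)$ by $F_\alpha\le\Lambda e^{(t_q^2+B^2)/2}$ proves (c). ∎

### A.2 Analysis of one tree

**Lemma A.2 (One tree).** *Fix the keys, $\|u\|\le1$ and $\theta\le1$.*

*(a) The expected size and construction time are $O(d\,mn^{\rho_s+\zeta}\,\mathrm{polylog}\,n)$.*

*(b) The expected search time is $O(d\,n^{\rho_q+\zeta}\,\mathrm{polylog}\,n)$.*

*(c) The trace of any given target takes time $O(d\,n^\zeta\log n)$ and succeeds with probability at least $0.9$.*

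*(d) The expected total length of the returned lists is at most $\mathrm{polylog}(n)\,n^{\rho_q}\sum_in^{-h(\gamma_i-4\eta)}$.*

*Proof.* Conditioned on the filters of a node's ancestors, its key set and its groups are fixed, and its own filters are independent Gaussians.

*Groups.* The average of $\|k_i-z\|^2$ over $P'$ is at most the average of $\|k_i\|^2$, hence at most 1. By Markov's inequality, at most a $\lambda^{-2}$ fraction of $P'$ lies outside $G$. So all groups are nonempty, and a node has $O(\log n)$ of them.

*Size and time.* By Lemma A.1(a), each key of a node enters at most $\Lambda n^{\rho_s/T}/\eta$ children in expectation. Since $T$ is constant, the expected number of pairs of a node and one of its keys is at most $mn^{\rho_s}\mathrm{polylog}\,n$. Each pair accounts for $O(d\Lambda n^\zeta)$ time and space, which proves (a). Likewise, the search spends $O(d\Lambda n^\zeta\log n)$ time at a node and visits $O(\Lambda n^{\rho_q/T}\log n)$ of its children in expectation. This proves (b).

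*Traces.* Within a group, the correlation of key $i$ with the query is

$$b_i=\langle\tilde u,x_i\rangle=(\bar\gamma-\gamma_i)/\lambda .$$

For a target, $1\ge b_i\ge\bar\gamma/\lambda$. Its group is therefore never skipped, and $b_i\ge\alpha$ whenever filters are used. By Lemma A.1(b), each step of the trace fails with probability at most $1/(10T)$. A step tests $O(\log n)$ centers and at most $\Lambda n^\zeta$ filters. This proves (c).

*The potential.* Put $\xi=\eta/T$ and define the nonincreasing functions

$$f_\ell(\gamma)=n^{-(\ell/T)\,h(\gamma-3\eta-\ell\xi)},\qquad\text{and let}\qquad\Psi_\ell(P)=\sum_{i\in P}f_\ell(\gamma_i).$$

We show by induction that a search started at a node of height $\ell$ with key set $P$ returns expected total length at most $(C_0n^{\rho_q/T})^\ell\,\Psi_\ell(P)$, for a suitable $C_0=O(\log^2n)$ with $C_0\ge1$. The case $\ell=T$ is (d). For $\ell=0$, both sides equal $|P|$.

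*Averaging.* Let $\ell\ge1$, and consider a group $G\subseteq P'\subseteq P$ whose center $z$ is the mean of $P'$. Over $P'$, the numbers $\gamma_i-\bar\gamma=\langle u,z-k_i\rangle$ have mean zero and are at least $-2$. If a fraction $\phi$ of them are at most $\xi$, then $0\ge-2\phi+\xi(1-\phi)$, so $\phi\ge\xi/3$. Since $f_\ell$ is nonincreasing,

$$|G|\,f_\ell(\bar\gamma+\xi)\le|P'|\,f_\ell(\bar\gamma+\xi)\le\frac3\xi\,\Psi_\ell(P). \tag{4}$$

If $\bar\gamma<0$, then $f_\ell(\bar\gamma+\xi)=1$, so (4) bounds the length of the returned list $G$. If $\bar\gamma>\lambda$, the group returns nothing.

*Filtered groups.* Let $0\le\bar\gamma\le\lambda$, and put $y_i=\min(\gamma_i,\bar\gamma)$ for $i\in G$. We claim that

$$F_\alpha\pi(b_i)\le\Lambda n^{(\rho_q-h(y_i-3\eta))/T}. \tag{5}$$

If $y_i<3\eta$, this follows from $\pi(b_i)\le\bar\Phi(t_q)$. Otherwise $0\le\gamma_i\le2$. From $\alpha\ge\bar\gamma/\lambda-\eta$ we obtain

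$$\alpha\ge\bar\gamma-2\eta\ge y_i-3\eta,\qquad b_i\le\alpha+\eta-\gamma_i/\lambda\le\alpha-(\gamma_i-3\eta)\le\alpha-(y_i-3\eta).$$

So Lemma A.1(c) applies with $\gamma=y_i-3\eta$ and gives (5).

By the monotonicity of $h$,

$$n^{-h(y_i-3\eta)/T}f_{\ell-1}(\gamma_i)\le f_\ell(y_i+\xi)\le f_\ell(\gamma_i)+f_\ell(\bar\gamma+\xi). \tag{6}$$

The expected number of visited children that contain $i$ is $F_\alpha\pi(b_i)$. By the induction hypothesis and (4)–(6), the group returns expected length at most

$$(C_0n^{\rho_q/T})^{\ell-1}\sum_{i\in G}F_\alpha\pi(b_i)f_{\ell-1}(\gamma_i)\ \le\ (C_0n^{\rho_q/T})^{\ell-1}\,\Lambda n^{\rho_q/T}\Big(1+\frac3\xi\Big)\Psi_\ell(P).$$

Summing over the $O(\log n)$ groups completes the induction. ∎

### A.3 Proof of Theorem 1

*Rounding.* The case $\theta>1$ is trivial. Raising a threshold below $-1$ to $-1$ changes neither the targets nor the bound in (c), so assume $|\theta|\le1$. We have $\|u-u'\|\le\eta$, $\|u'\|\le1$ and $\theta-2\eta\le\theta'\le\theta-\eta$. The rounded gaps therefore satisfy

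$$\gamma_i-3\eta\le\gamma_i'\le\gamma_i .$$

In particular, every target remains a target.

There are $e^{O(d)}$ rounded pairs $(u',\theta')$. Indeed, the cubes of side $\eta/\sqrt d$ centered at the possible $u'$ have disjoint interiors and lie in the ball of radius 2, whose volume is $(O(1)/\sqrt d)^d$. The threshold $\theta'$ takes $O(1)$ values.

*Good event.* For a rounded pair, call a tree *cheap* if its search time and total length are at most 20 times the bounds of Lemma A.2(b) and (d). By Markov's inequality, a tree is cheap with probability at least $0.9$. Hoeffding's inequality and a union bound show that, for $K=O(d+\log(n/\delta))$, the following hold with probability at least $1-\delta$ for all rounded pairs:

- more than $K/2$ trees are cheap;
- for each target, the trace succeeds in more than $K/2$ trees.

*Conclusion.* The time limit on the searches gives (a). All cheap searches finish, so at least $K/2$ trees are available to keep, and each kept tree obeys the length bound of a cheap tree. Since $\gamma_i'-4\eta\ge\gamma_i-\zeta$, this gives (c). For each target, the $K/2$ kept trees include one in which its trace succeeds. Running the traces identifies the designated entry, which gives (b). ∎

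### A.4 Proof of Theorem 2

Index each block by Theorem 1 with $\rho_q=\rho^\ast$, slack $\zeta'=\zeta/(1+\beta)$ and failure probability $\delta/n$.

*Appends.* The keys of a block are fixed before its filters are drawn, so Theorem 1 applies conditionally on the past. At most $n$ blocks are ever built, which gives soundness at all times with probability at least $1-\delta$. Each token belongs to $O(\log n)$ blocks over time, which gives the bounds on size and append time. From now on we condition on a sound index.

*Law of the sample.* It suffices to treat one block. Each token $i$ lies in exactly one class $H_j\setminus H_{j-1}$, where $p_i\le r_j$, and it has exactly one designated entry in the cover of $H_j$. It is therefore output with probability $r_j\cdot p_i/r_j=p_i$. Different tokens use different coins, so these events are independent.

*Time of the sample.* We first check that

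$$h(\gamma)\ge\min(\beta\gamma,1)\quad\text{for all real }\gamma. \tag{7}$$

This is clear for $\gamma<0$ and for $\gamma\ge1$. For $0\le\gamma<1$ with $\gamma\le1/\beta$, definition (1) gives $\sqrt{\rho^\ast}+\gamma\sqrt{\rho_s}\ge\sqrt{\beta\gamma(1-\gamma^2)}$, which is (7). For $1/\beta<\gamma<1$, monotonicity gives $h(\gamma)\ge h(1/\beta)=1$.

At threshold $\theta_j$ we have $n^{-\beta\gamma_i}=e^jw_i/\tau$. Hence (7) implies

$$n^{-h(\gamma_i-\zeta')}\le\min\big(1,\ n^{\beta\zeta'}e^jw_i/\tau\big)+\frac1n\le n^{\beta\zeta'}e^jp_i+\frac1n .$$

By Theorem 1(c) and $r_j\le e^{1-j}$, the expected number of marked entries for any $j\le J$ is $\tilde O\big(n^{\rho^\ast+\beta\zeta'}(1+\sum_ip_i)\big)$. For $j=J+1$ it is at most 1. Each marked entry costs $\tilde O(n^{\zeta'})$. Computing a cover and starting the jumps in its lists costs $\tilde O(n^{\rho^\ast+\zeta'})$. Summing over classes and blocks proves (a).

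*The normalizer.* The statistic tested at level $j$ in Section 4.5 has mean $\mu_j=D/\tau_j=2^j\mu_0$, where $e^{-2R}/n\le\mu_0\le1$. It is a nonnegative constant plus a sum of independent Bernoulli variables, so the multiplicative Chernoff bounds apply.

There are $O(\log n+\log L)$ levels with $\mu_j<L/2$, and each causes a stop with probability at most $e^{-L/6}$. For large $C$, it follows that $\tilde D\le2D$ with probability at least $1-\delta/2$.

A level with $\mu_j\ge2L$ fails to cause a stop with probability at most $e^{-\mu_j/8}\le1/4$. Since $\mu_j$ only doubles from one level to the next, the stopping level $j^\ast$ satisfies $\mathbb E\sum_{j\le j^\ast}(1+\mu_j)=O(L)$. So this stage takes expected time $\tilde O(n^{\rho^\ast+\zeta})$, and $\mathbb E[D/\tilde D]=\mathbb E\mu_{j^\ast}/L=O(1)$. Each sample of the second stage thus has expected size at most $\mathbb E[D/\tau]=O(\varepsilon^{-2})$. This proves the bounds on time and values in (b).

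*Accuracy.* Condition on $\tilde D\le2D$, so that $\tau\le\varepsilon^2D/160$. For one sample, let

$$\hat D=\sum_{i\in S(\tau)}\max(w_i,\tau),\qquad W=\sum_{i\in S(\tau)}\max(w_i,\tau)(v_i-o).$$

When the sample is nonempty, its estimate has error $W/\hat D$. As in Li (2026, Theorem 1), the random weight of token $i$ has mean $w_i$ and variance at most $\tau w_i$. Hence $\mathbb E\hat D=D$, $\mathrm{Var}\,\hat D\le\tau D$, $\mathbb EW=0$ and

$$\mathbb E\|W\|^2\le\tau\sum_iw_i\|v_i-o\|^2\le\tau DM^2 .$$

By Chebyshev's inequality, $\hat D\ge D/2$ and $\|W\|\le\varepsilon DM/6$ both hold except with probability $4\tau/D+36\tau/(\varepsilon^2D)\le1/4$. In that case the estimate lies within $\varepsilon M/3$ of $o$, and we call it good.

With probability at least $1-\delta/2$, more than half of the estimates are good. The selected ball then has radius at most $2\varepsilon M/3$ and contains a good estimate, so its center lies within $\varepsilon M$ of $o$. ∎

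### A.5 Proof of Proposition 1

The bracket in (1) is positive for small $\gamma>0$. It is below 1 on the whole compact range, because $\beta\gamma\le1$ there. So $0<\rho^\ast<1$. Evaluating it at $\gamma=1/\beta$ shows that $\rho^\ast\to1$.

The bracket is concave on $[0,1]$, since $\gamma-\gamma^3$ is concave and nonnegative. For $\beta>1$, its derivative at $1/\beta$ is $(\beta^2-3)/(2\sqrt{\beta^2-1})-\sqrt{\rho_s}$, which is nonnegative under (2). This gives the closed form.

For $\rho_s=0$ we maximize $\beta\gamma(1-\gamma^2)$, which increases up to $\gamma=1/\sqrt3$ and then decreases. Finally, $\rho^\ast(\beta,\rho)\le\rho$ holds exactly when $\rho\ge\beta\gamma(1-\gamma)/(1+\gamma)$ for all $\gamma$ in the range, with equality at the least such $\rho$. The right side increases up to $\gamma=\sqrt2-1$, where it equals $(3-2\sqrt2)\beta$, and then decreases. Restricting both maximizations to $\gamma\le1/\beta$ gives the table. ∎

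### A.6 Proof of Theorem 3

Let $\mu$ be the uniform measure on $\Omega=\{\pm1/\sqrt d\}^d$, and fix $\gamma\in(0,1)$. A *noisy copy* of $k\in\Omega$ flips each coordinate independently with probability $(1-\gamma)/2$. For $U\subseteq\Omega$, let $\varphi_U(k)$ be the probability that a noisy copy of $k$ lies in $U$. The hypercontractive inequality (Bonami, 1970) states that

$$\|\varphi_U\|_{L^{1+r/\gamma^2}(\mu)}\le\mu(U)^{1/(1+r)}\qquad\text{for all }r>0. \tag{8}$$

Draw $k_1,\dots,k_m$ independently from $\mu$. A *planted query* is a noisy copy of $k_I$, where $I$ is a uniform index.

**Lemma A.3 (Data-dependent trees on random keys).** *Let $\sigma>0$ satisfy $\gamma\sqrt\sigma<\sqrt{1-\gamma^2}$, and put $\kappa=(\sqrt{1-\gamma^2}-\gamma\sqrt\sigma)^2$. Let $\mathcal U$ be a fixed class of subsets of $\Omega$ of VC dimension $V$. There is $Z=O(dV+\log m)$ such that, with probability at least $1-1/m$ over the keys, every tree with regions in $\mathcal U$ satisfies*

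$$\Pr[\text{the planted query reads token }I]\le Z\Big(\frac{\mathrm{size}}{m^{1+\sigma}}+\frac{\mathbb E_{u\sim\mu}\,\mathrm{cost}(u)}{m^\kappa}\Big).$$

*Proof.* Call $k\in\Omega$ *exceptional* for $U$ if $\mu\{k':\varphi_U(k')\ge\varphi_U(k)\}<1/m$.

*Every region has few exceptional keys.* The exceptional points of $U$ have measure less than $1/m$, as one sees by applying the definition to an exceptional point with the smallest value of $\varphi_U$. So the probability that at least $Z$ tokens have exceptional keys is at most $\binom mZm^{-Z}\le1/Z!$. By Sauer's lemma, $|\mathcal U|\le(2^d+1)^V$. For a suitable $Z=O(dV+\log m)$, a union bound shows that with probability at least $1-1/m$, every $U\in\mathcal U$ has fewer than $Z$ such tokens. Assume this event.

*Other keys gain little from a region.* Suppose that $k$ is not exceptional for $U$, and put $t=\varphi_U(k)$. We claim that

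$$t\le m^{-\sigma}+m^{1-\kappa}\mu(U). \tag{9}$$

Assume $t\ge m^{-\sigma}$, and choose $r=\gamma\sqrt{(1-\gamma^2)/\sigma}-\gamma^2$, which is positive. Since $\varphi_U\ge t$ on a set of measure at least $1/m$, inequality (8) gives

$$\mu(U)\ge t^{1+r}\,m^{-\gamma^2(1+r)/(\gamma^2+r)}\ge t\,m^{-\sigma r-\gamma^2(1+r)/(\gamma^2+r)} .$$

For our choice of $r$,

$$\sigma r+\frac{\gamma^2(1+r)}{\gamma^2+r}=\gamma^2+2\gamma\sqrt{\sigma(1-\gamma^2)}-\sigma\gamma^2=1-\kappa .$$

This proves (9).

*Charging.* For each non-root node $v$ with parent $v^-$, define a set $I_v$ of tokens. If $v$ is a leaf, start with its label. If $v$ is internal, start with the tokens whose keys are exceptional for $U_v$. In both cases, remove the tokens whose keys are exceptional for $U_{v^-}$. Then $|I_v|\le Z$.

Suppose that a query $u$ reads token $i$, and follow the path from the root to a leaf at which it does so. Let $v$ be the first internal node on this path for whose region $k_i$ is exceptional, or the leaf if there is none. No point is exceptional for $\Omega$, so $v$ is not the root. Moreover, $i\in I_v$ and $u\in U_{v^-}$. A union bound and (9) give

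$$\Pr[\text{the planted query reads }I]\le\frac1m\sum_v\sum_{i\in I_v}\varphi_{U_{v^-}}(k_i)\le Z\sum_v\big(m^{-1-\sigma}+m^{-\kappa}\mu(U_{v^-})\big).$$

Finally, $\sum_v\mu(U_{v^-})$ is the expected cost of a uniform query. ∎

**Proof of (i).** Let $\gamma$ attain the maximum in (1). This maximum is positive, so $0<\gamma<1$ and $\gamma\sqrt{\sigma_0}<\sqrt{1-\gamma^2}$, where $\sigma_0=\rho_s/(\beta\gamma)$. Take $m=\lfloor n^{\beta\gamma}\rfloor\le n$. Under (2), we have $\gamma=1/\beta$ and $m=n$.

*Instance.* The keys are drawn as above, and the values are independent and uniform in $\{\pm e_1\}$, so $M=1$. A point $u\in\Omega$ stands for the query $q=\gamma^{-1}\ln(m/2)\,u$, whose norm is at most $\beta\ln n$. The algorithm receives $\tilde D=m$.

Each $\langle u,k_i\rangle$ is an average of $d$ independent signs. Its mean is $\gamma$ if $u$ is planted and $i=I$. Its mean is 0 for the other keys, and for all keys if $u$ is uniform. By Hoeffding's inequality, all these inner products are within $\ln^{-5/4}n$ of their means, except with probability $n^{-\omega(1)}$. Call this event $\mathcal E$.

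On $\mathcal E$, a uniform query has $D=(1+o(1))m$. A planted query has $D=(3/2+o(1))m$ and $w_I/D=1/3+o(1)$. In both cases $D/2\le\tilde D\le2D$.

*The planted token must be read.* The tree does not depend on the values. If $\mathcal E$ holds and token $I$ is not read, then negating $v_I$ leaves the output unchanged and moves $o$ by more than $1/2$. One of the two signs therefore gives error above $1/4$. The algorithm fails with probability at most $1/4$, so it reads $I$ with probability at least $1/2-o(1)$.

*Cost.* Let $Q$ be the worst-case expected cost. The cost never exceeds the size, whose expectation is polynomial for every cache. So the complement of $\mathcal E$ contributes $o(1)$, and a uniform query has expected cost at most $Q+o(1)$.

Fix $\sigma$ slightly above $\sigma_0$. Apply Lemma A.3 for each outcome of the coins, which fixes $\mathcal U$, and take expectations. Since $Z=n^{o(1)}$,

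$$\frac12-o(1)\le\frac1m+n^{o(1)}\Big(n^{\rho_s+o(1)}m^{-\sigma}+\big(Q+o(1)\big)m^{-\kappa}\Big).$$

The first term in the parentheses is polynomially small, because $\sigma\beta\gamma>\rho_s$. Hence $Q\ge n^{\beta\gamma\kappa-o(1)}$. As $\sigma$ decreases to $\sigma_0$,

$$\beta\gamma\kappa\ \longrightarrow\ \big(\sqrt{\beta\gamma(1-\gamma^2)}-\gamma\sqrt{\rho_s}\big)^2=\rho^\ast .$$

This proves (i).

**Proof of (ii).** Index the cache as one block, with the parameters of Appendix A.4. Run the second stage of Section 4.5 with the supplied $\tilde D$, $\varepsilon=1/4$ and $\delta=1/8$. Keep all $K$ trees and abort no search. With probability at least $1-\delta$, every target has a successful trace in some tree, and then the samples have the exact law. The accuracy argument of Appendix A.4 bounds the total failure probability by $1/4$.

The number $\tilde D$ fixes all thresholds $\theta_j$, and the marks can be drawn in advance. Under a common root, place one copy of each filter tree for every repetition and every $j\le J$, together with a copy of the single list for every repetition and $j=J+1$. Each list becomes a node whose children are leaves for its marked entries.

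The search reaches a given node exactly when the rounded and padded query lies in an intersection of at most $3T$ halfspaces of $\mathbb R^{d+2}$. These sets form a class of VC dimension $O(d)$. Taking preimages under the fixed rounding and padding map does not increase the VC dimension, so we have a tree algorithm.

Lemma A.2(a) bounds its expected size. Lemma A.2(b) and (d), with the count of marked entries in Appendix A.4 and $D/\tau=O(1)$, bound its expected cost by $\tilde O(n^{\rho^\ast+\zeta})$. ∎
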